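# Binary Images of Full-Length Reed-Solomon Codes Achieve Capacity on the Binary-Input Gaussian Channel in Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider narrow-sense Reed-Solomon (RS) codes of length $N=2^m-1$ or $2^m$ over $GF(2^m)$, with all symbols expanded into bits in one arbitrary basis. We prove that, as $m\to\infty$, these binary codes achieve the capacity of the binary-input Gaussian channel under maximum likelihood (ML) decoding. At every fixed rate below capacity the frame error rate is $e^{-\Theta(N)}$. No random multipliers, random evaluation points or special bases are used. The capacity result extends to binary signaling over memoryless fading channels whose fading is known at the receiver.

## I. Introduction

RS codes are defined over $GF(2^m)$, but they are usually transmitted one bit at a time. Each symbol is expanded in a basis over $GF(2)$, and the noise acts on the resulting *binary image*. The quality of this binary code limits every soft-decision decoder.

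Jiang and Narayanan [1] characterized the region in which algebraic soft decoding [2] is guaranteed to succeed over the binary erasure channel (BEC) and the binary symmetric channel (BSC). For a fixed channel this region shrinks as $m$ grows. With erasure probability $\epsilon$, their condition typically holds only up to rate about $(1-\epsilon/2)^m$. They also observed that the ML bound for an averaged RS ensemble is close to capacity, and took this as evidence that RS codes themselves are good.

Such ensembles [3], [4] multiply every symbol by an independent random field element. Zheng and Ma [5] proved that they achieve capacity. However, an average over multipliers says nothing about the code without multipliers, whose binary weight distribution depends on the basis and is unknown in general.

The known methods for deterministic codes do not settle the question either. The symmetry argument of [6] needs a group that is doubly transitive on bits, whereas the affine group of an RS code only permutes whole symbols. The proofs for Reed-Muller codes [7], [8] use projections to half the length with nearly the same rate, which deleting symbols of an RS code cannot provide. Finally, achieving capacity on the BEC guarantees only the rates below $1-Z$ on a channel with Bhattacharyya parameter $Z$, and this is sharp [9]. At rate $1/2$ on the Gaussian channel, that guarantee requires $E_b/N_0>1.42$ dB, while the Shannon limit is $0.19$ dB.

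In this paper, we show that full-length narrow-sense RS codes reach the Shannon limit of the binary-input Gaussian channel, whichever common basis is used for the symbols (Theorem 5). Section II treats random and worst-case bit erasures. Section III deforms a symbol erasure channel into the Gaussian channel at constant capacity, and shows that asymptotically no information is lost on the way. Section IV passes to the frame error rate (FER), and Section V treats fading. The Gaussian results concern ML decoding and give no efficient decoder. Their constants are not effective, and they do not give capacity on the BSC.

Throughout, $q=2^m$. The code $RS(N,K)$ evaluates the polynomials of degree less than $K$ on $GF(q)^*$ if $N=q-1$, and on $GF(q)$ if $N=q$. Its binary image has length $n=Nm$. The Gaussian channel of amplitude $\beta$ has input $X\in\{\pm1\}^n$ and output $Y=\beta X+Z$, where from now on $Z$ is standard Gaussian. Its capacity in bits is $C(\beta)$.

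## II. Performance Analysis of ML Decoding over Erasure Channels

For a set $S$ of bit positions, let $\kappa(S)$ be the binary dimension of the subcode supported in $S$. The erasure pattern $S$ is correctable exactly when $\kappa(S)=0$.

We begin with random erasures, including the coded modulation model of [1]. The proof is a standard submodularity argument (cf. [10]), and it is the model for Section III.

**Theorem 1.** *Take any linear $(N,K)$ maximum distance separable code over $GF(2^m)$, with any basis at each position. Split each symbol into groups of bits, and erase the groups independently with probability $\epsilon<1-K/N$. Then*
$$\mathrm{FER}\le mK\exp\left(-2N(1-\epsilon-K/N)^2\right).$$

*Proof.* The function $\kappa$ is supermodular. Fix the erasures $S$ outside one symbol $T$, and decide the groups of $T$ in order. Erasing a group raises $\kappa$ by at most as much as it would if all earlier groups of $T$ were erased. Hence the expected total increase is at most $\epsilon(\kappa(S\cup T)-\kappa(S))$. This is the expected increase when $T$ is erased as a whole with probability $\epsilon$.

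Replacing the symbols one by one gives $\mathbb E\kappa\le m\,\mathbb E(K-\mathrm{Bin}(N,1-\epsilon))_+$. Hoeffding's inequality finishes the proof. ∎

We next turn to worst-case patterns. As in the theory of subspace subcodes [11], we use Frobenius conjugates, but here the subspace varies with the position.

**Theorem 2.** *For every $R<1$ there is a constant $A$ such that every binary image of $RS(N,K)$ with $K\le RN$ satisfies*
$$\kappa(S)\le A|S|^2/n\qquad\text{for all }S. \tag{1}$$

*Proof.* Bounded values of $m$ are absorbed in $A$. For large $m$, puncturing the position $0$ is injective and changes the rate only slightly. So we may take $N=q-1$, $m$ large and $S\ne\emptyset$.

Let $\mathcal F$ be the binary space of polynomials whose codewords are supported in $S$. Its values at $x$ lie in a binary subspace $V_x$, where $\sum_x\dim V_x=|S|$. Let $\hat{\mathcal F}$ be the $GF(q)$-span of $\mathcal F$, and let $r$ be its dimension. We first bound $r$.

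Fix $\ell$ with $2^{-\ell}\le(1-R)/4$, and put $k=\lfloor m/\ell\rfloor$. Let $\mathcal W$ be the additive group generated by the $k$-tuples of functions
$$\big(f\mu^{2^{-b\ell}}\big)_{0\le b<k},\qquad f\in\mathcal F,\quad \mu:GF(q)^*\to GF(q).$$
At a position $x$, a member of $\mathcal W$ has the form $(\sum_v v\,\xi_v^{2^{-b\ell}})_b$, where $v$ runs over a basis of $V_x$ and $\xi_v\in GF(q)$. Thus $|\mathcal W|\le q^{|S|}$.

Identify functions with polynomials modulo $x^N-1$. Let $\pi$ extract the coefficients with exponents in $J=[K+2^{m-\ell},N)$. Since $|J|\ge2^{m-\ell}$, the sets $J-t$ cover $\mathbb Z_N$ as $t$ runs over the $2^\ell$ multiples of $2^{m-\ell}$ in $[0,2^m)$. For one such $t$, therefore, $\dim\pi(x^t\hat{\mathcal F})\ge r/2^\ell$.

Fix $a<k$ and take $\mu=(\xi x^t)^{2^{a\ell}}$ with $\xi\in GF(q)$. Component $a$ of the tuple is $\xi x^tf$. For $b\ne a$, the residue $j=(b-a)\ell\bmod m$ lies in $[\ell,m-\ell]$, so $t/2^j$ is an integer below $2^{m-\ell}$. Component $b$ is a scalar multiple of $x^{t/2^j}f$, and $\pi$ annihilates it.

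Consequently, applying $\pi$ to each component maps $\mathcal W$ onto a group containing $\pi(x^t\hat{\mathcal F})^k$. This gives $r\le2^\ell|S|/k$.

At least $K$ positions have $\dim V_x\le|S|/((1-R)N)$. They contain an information set of $\hat{\mathcal F}$, which has size $r$. Hence $\kappa(S)\le r|S|/((1-R)N)$, and (1) follows. ∎

## III. Bit-Level Performance Analysis over the Gaussian Channel

The proof of Theorem 1 works because, given the other observations, a bit is either known or completely unknown. We now show that this remains nearly true under Gaussian noise.

### A. Estimating one bit

Let $\mathcal D$ be a subgroup of $\{\pm1\}\times\{\pm1\}^n$, with elements $(c_0,c)$. Let $(X_0,X)$ be uniform on $\mathcal D$, let $Y=\beta X+Z$, and put $f(y)=\mathbb E[X_0\mid Y=y]$. Products of vectors are coordinatewise.

Call a function $u$ *equivariant* if $u(cy)=c_0u(y)$ for all $(c_0,c)\in\mathcal D$. The function $f$ is equivariant. By symmetry we assume that the all-one word is sent. Thus $Y=\beta\mathbf 1+Z$, and $\|\cdot\|$ denotes the $L^2$ norm under this law.

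Given $Y$, draw $(c_0,c)$ from the posterior distribution and put $Y'=cY$. Then $\mathbb E[c_0\mid Y]=f(Y)$, and a smooth equivariant function satisfies
$$u(Y')=c_0u(Y),\qquad c\,\nabla u(Y')=c_0\nabla u(Y). \tag{2}$$

**Lemma 1.** *$Y'$ has the same law as $Y$, and every polynomial $p$ satisfies*
$$\mathbb E(p(Y)-p(Y'))^2\le\mathbb E|\nabla p(Y)-c\,\nabla p(Y')|^2 .$$

*Proof.* Given $(c_0,c)$, the density of $Y$ is proportional to
$$\exp\Big(-\tfrac12|y|^2+\beta\langle\mathbf 1+c,y\rangle-\ln\sum_{(c_0',c')\in\mathcal D}e^{\beta\langle c',y\rangle}\Big).$$
It is invariant under $y\mapsto cy$. This proves the first claim, and shows that $p(y)-p(cy)$ has conditional mean zero.

The logarithm of the sum is convex, so the exponent has Hessian at most $-I$. The Brascamp-Lieb inequality [12] gives $\operatorname{Var}u\le\mathbb E|\nabla u|^2$ for such a density. Apply it to $p(y)-p(cy)$ and average. ∎

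We use the following standard facts [13]. Let $H_\alpha$ be the monic Hermite polynomials in $z=y-\beta\mathbf 1$. Those with $|\alpha|=k$ span the $k$th *chaos*, and $u_k$ denotes the component of $u$ in it. On polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are comparable, uniformly in $n$.

The Wick product is defined by $H_\alpha\diamond H_\gamma=H_{\alpha+\gamma}$. For $p=\sum p_\alpha H_\alpha$ in the $d$th chaos, the adjoint of $u\mapsto p\diamond u$ is $p(\partial)=\sum p_\alpha\partial^\alpha$. For $u$ in the $k$th chaos,
$$\|p(\partial)u\|\le k^{d/2}\|p\|\,\|u\|,\qquad\sum_{|\gamma|=r}\|\partial^\gamma u\|^2\le k^r\|u\|^2. \tag{3}$$

Now consider a sequence of groups $\mathcal D$, of arbitrary lengths, with amplitudes $\beta\ge\beta_0>0$. In this subsection, limits are taken along a fixed free ultrafilter. Let $\mathcal P_d$ be the Hilbert space of bounded sequences in the $d$th chaos, with the limiting inner product and modulo null sequences.

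Call a sequence $u$ *diffuse* if $\max_j\|\partial_ju\|\to0$. Let $\mathcal L_d\subset\mathcal P_d$ be the closed subspace of diffuse elements, and put $\mathcal L=\bigoplus_d\mathcal L_d$. For polynomials of bounded degree, diffuseness is preserved by taking chaos components and, by the Leibniz rule, by taking products. It is therefore preserved by Wick products. It is also preserved by every $p(\partial)$ with $p\in\mathcal P_d$, since these operators commute with $\partial_j$.

The next lemma is a limiting form of the decomposition of Gaussian polynomials due to De and Servedio [14].

**Lemma 2.** *There is an orthonormal family $G_a\in\mathcal L_{d_a}$, $d_a\ge1$, with the following properties.*

1. *Any finitely many $G_a$ converge, with all moments, to independent standard Gaussians. Moreover, $\langle\nabla G_a,\nabla G_b\rangle\to d_a\delta_{ab}$ in every $L^p$ with $p<\infty$.*
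2. *The Hermite polynomials $H_\nu(G)$ form an orthogonal basis of $\mathcal L$, and $H_\nu(G)\in\mathcal L_d$ for $d=\sum_a d_a\nu_a$.*
3. *The operator $G_a(\partial)$ acts on this basis as $\partial/\partial G_a$.*

*Proof.* Let $\mathcal G_d$ be the orthogonal complement in $\mathcal L_d$ of all $\mathcal L_r\diamond\mathcal L_{d-r}$ with $0<r<d$. Take the union of orthonormal bases of the spaces $\mathcal G_d$, $d\geq 1$.

Let $G\in\mathcal G_d$ and $p\in\mathcal P_r$, with $0<r<d$. Put $u=p(\partial)G\in\mathcal L_{d-r}$ and $p'=u(\partial)G\in\mathcal L_r$. Then
$$\|p'\|^2=\langle u\diamond p',G\rangle=0,\qquad\|u\|^2=\langle p\diamond u,G\rangle=\langle p,p'\rangle=0.$$
Since $p$ was any bounded sequence, the operator norm of $p\mapsto p(\partial)G$ tends to zero. Equivalently, every contraction over $r$ indices of the symmetric tensor of $G$ with a bounded tensor tends to zero.

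By the theorems of Nualart-Peccati and Peccati-Tudor [13, Theorems 5.2.7 and 6.2.3], asymptotically orthonormal chaos elements whose nontrivial self-contractions vanish converge jointly to independent standard Gaussians. By the product formula, $\langle\nabla G_a,\nabla G_b\rangle$ is a combination of contractions of the two tensors over at least one index. Only the full contraction survives, and it gives $d_a\delta_{ab}$. Comparability of norms completes property 1.

Give $G_a$ the weight $d_a$. By induction, $\mathcal L_d$ is the closed span of the Wick monomials of weight $d$. An ordinary monomial of weight $d$ differs from the corresponding Wick monomial by an element of $\mathcal L_{<d}$. Hence ordinary polynomials of weight at most $d$ are dense in $\mathcal L_{\le d}$.

By property 1, an $H_\nu(G)$ of weight $d$ is then orthogonal to $\mathcal L_{<d}$. So it equals its top component, which is the Wick monomial. This proves property 2. It also gives $G_a\diamond H_\nu(G)=H_{\nu+e_a}(G)$, and property 3 follows by taking adjoints. ∎

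Call a sequence $u$ *regular* if $\|u_k\|$ decays exponentially in $k$, uniformly along the sequence. A regular sequence represents an element of $\bigoplus_d\mathcal P_d$.

**Lemma 3.** *If $u$ is regular and equivariant and $p\in\mathcal L_d$, then $p(\partial)u$ is represented by a regular equivariant sequence.*

*Proof.* The operator $\tilde p=\beta^{-d}\sum_\alpha p_\alpha(y-\partial)^\alpha\partial^\alpha$ commutes with every sign change of coordinates. Thus $\tilde pu$ is equivariant. Substituting $y=\beta\mathbf 1+z$ gives
$$\tilde p=\sum_{|\gamma|\le d}\frac{\beta^{-|\gamma|}}{\gamma!}\,(z-\partial)^\gamma\,(\partial^\gamma p)(\partial)\,\partial^\gamma .$$
The term $\gamma=0$ is $p(\partial)$. For $\gamma\neq0$ we have $\|\partial^\gamma p\|\le d^{d/2}\max_j\|\partial_jp\|$.

The map $(v_\gamma)\mapsto\sum_{|\gamma|=r}(z-\partial)^\gamma v_\gamma$ is the adjoint of $u\mapsto(\partial^\gamma u)_{|\gamma|=r}$. So (3) shows that, on the $k$th chaos, $\tilde p-p(\partial)$ has norm $O_{d,\beta_0}(k^d\max_j\|\partial_jp\|)$. These operators change degrees by at most $d$. Hence $\tilde pu$ is regular and $\|\tilde pu-p(\partial)u\|\to0$. ∎

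**Theorem 3.** *For all $\varepsilon,\beta_0>0$ and $\lambda\in(0,1)$ there is $\tau>0$ with the following property. Take any $\mathcal D$, any $\beta\ge\beta_0$ and any measurable equivariant $h$ with $|h|\le1$. Put*
$$g(y)=\mathbb E\,h\big(\lambda y+\sqrt{1-\lambda^2}\,Z'\big),$$
*where $Z'$ is standard Gaussian. If $\max_j\|\partial_jg\|\le\tau$, then $\mathbb E[g(Y)^2(1-f(Y)^2)]\le\varepsilon$.*

*Proof.* Otherwise there is a sequence of counterexamples in which $g$ is diffuse. It is equivariant, and it is regular because $\|g_k\|\le\lambda^k$. By Lemma 2, it represents a Hermite series $F(G)$ in countably many variables $G_1,G_2,\dots$. By Lemmas 2 and 3, each derivative $F^{(\nu)}$ with respect to these variables has a regular equivariant representative.

Put $\Delta_a=\nabla G_a(Y)-c\,\nabla G_a(Y')$. The variables $c_0$, $G_a(Y)$, $G_a(Y')$ and $\langle\Delta_a,\Delta_b\rangle$ have bounded moments of all orders. They therefore have a joint limit law, and their moments converge. Denote the limits by $c_0$, $G_a$, $G_a'$ and $\Delta_{ab}$, and define
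$$|v|_*^2=\sum_ad_av_a^2,\qquad|v|_\Delta^2=\sum_{a,b}v_av_b\Delta_{ab}.$$
By Lemma 2, almost surely $|v|_\Delta\le2|v|_*$ for all finitely supported $v$. Thus $|\cdot|_\Delta$ extends to a random continuous seminorm on the Hilbert space $\ell_*=\{v:|v|_*<\infty\}$.

*Step 1. For every $U=F^{(\nu)}$, almost surely*
$$U(G')=c_0U(G),\qquad|\nabla U(G)|_\Delta=0. \tag{4}$$

Let $u$ be a regular equivariant representative of $U$. Choose a polynomial $P$ with
$$\mathbb E(U-P)^2+\mathbb E|\nabla(U-P)|_*^2\le\eta^2.$$
By Lemma 2, the left side is the limit of $\sum_k(1+k)\|(u-P(G))_k\|^2$. Thus $u-P(G)$ and its gradient in $y$ both have limiting norm at most $\eta$. The first identity in (2) now gives the first identity in (4) as $\eta\to0$.

By the second identity in (2), the vector
$$\sum_a\partial_aP(G(Y))\,\Delta_a+\sum_a\big[\partial_aP(G(Y))-c_0\,\partial_aP(G(Y'))\big]\,c\,\nabla G_a(Y')$$
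has limiting norm at most $2\eta$. The second sum has limiting squared norm $\mathbb E|\nabla P(G)-c_0\nabla P(G')|_*^2$. This is at most $4\eta^2$, by the first identity in (4) applied to the derivatives of $U$. Hence $|\nabla P(G)|_\Delta$ has $L^2$ norm at most $4\eta$, and $|\nabla U(G)|_\Delta$ has $L^2$ norm at most $6\eta$. Let $\eta\to0$.

*Step 2. The deterministic vectors $v^\nu=\mathbb E\nabla F^{(\nu)}(G)$ satisfy $|v^\nu|_\Delta=0$ almost surely.*

Fix $r$. For almost every $G_{>r}$, the $\ell_*$-valued map $x\mapsto\nabla F^{(\nu)}(x,G_{>r})$ on $\mathbb R^r$ has exponentially decaying Hermite components. It therefore extends to an entire function.

By (4), all its derivatives at $x=(G_1,\dots,G_r)$ lie in the closed kernel of $|\cdot|_\Delta$. So all its values lie in this kernel, and so does its Gaussian average over $x$. These averages converge to $v^\nu$ in $L^2$ as $r\to\infty$.

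*Step 3. Conclusion.*

Lemma 1, applied to $\sum_av_aG_a$ and extended by continuity, gives
$$\mathbb E\langle v,G-G'\rangle^2\le\mathbb E|v|_\Delta^2\qquad(v\in\ell_*).$$
Hence $\langle v,G\rangle=\langle v,G'\rangle$ almost surely for each $v$ in the closed span $V\subset\ell^2$ of the vectors $v^\nu$.

The degree-$k$ Hermite component of $F$ is given by the symmetric tensor $(\mathbb E\,\partial_{a_1}\cdots\partial_{a_k}F)$. Fixing all indices but one gives a vector $v^\nu$, so this tensor lies in $V^{\otimes k}$. Thus $F$ is an $L^2$ limit of polynomials in the variables $\langle v,G\rangle$ with $v\in V$, and $F(G')=F(G)$.

Together with (4), this gives $(1-c_0)F(G)^2=0$. Therefore $\mathbb E[g^2(1-f)]=\mathbb E[g^2(1-c_0)]\to0$. Since $1-f^2\le2(1-f)$, this is a contradiction. ∎

### B. From symbol erasures to Gaussian noise

Consider a binary image of $RS(N,K)$ with $N=q$, and measure entropy in bits. For $\theta=(a,b,\beta)$, treat the symbols independently as follows. A symbol is revealed with probability $a$, sent bit by bit over the Gaussian channel of amplitude $\beta$ with probability $b$, and erased otherwise.

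Let $X_0=(X_{01},\dots,X_{0m})$ be the symbol at position $0$. Let $O$ be the observation of the other symbols. Define
$$f_j=\mathbb E[X_{0j}\mid O,X_{0,<j}],\qquad M_j(\theta)=\mathbb Ef_j^2 .$$

**Lemma 4.** *Fix $\lambda\in(0,1)$ and $\theta$ with $a,b,1-a-b,\beta>0$. As $m\to\infty$, uniformly in $j$, $K$ and the basis,*
$$\mathbb E[f_j^2(1-f_j^2)]\le2\big(M_j(\theta)-M_j(\lambda\theta)\big)+o(1).$$

*Proof.* Degrade $O$ in two steps. First erase a random set $E$ that contains each symbol independently with probability $1-\lambda$. Then replace each remaining Gaussian output $y$ by $\lambda y+\sqrt{1-\lambda^2}Z'$. The result has parameters $\lambda\theta$.

Let $f^-$ be the corresponding estimate of $X_{0j}$, and let $g=\mathbb E[f^-\mid O,X_{0,<j}]$. Then
$$\mathbb E(f_j-g)^2\le\mathbb E(f_j-f^-)^2=M_j(\theta)-M_j(\lambda\theta).$$
Since $f_j^2\le2(f_j-g)^2+2g^2$, it remains to prove that $\mathbb E[g^2(1-f_j^2)]\to0$.

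Assume that the all-one word is sent, and let $\omega$ record which symbols of $O$ are revealed, noisy and erased. Given $\omega$, shorten the code at the known bits and puncture it at the erased ones. This gives the setting of Theorem 3, where $h$ is the average of $f^-$ over $E$. So it suffices to show that $\mathbb E_\omega\max_k\|\partial_kg\|^2\to0$.

Regard $h$ as a function of $\omega$ with values in Gaussian $L^2$, with noise variable $y-\lambda\beta\mathbf 1$. Then $g=T_\lambda h$, where $T_\lambda$ multiplies the $d$th chaos by $\lambda^d$. With $\Lambda=\max_d d\lambda^{2d}$, every $u$ satisfies $\sum_k\|\partial_kT_\lambda u\|^2\le\Lambda\|u\|^2$.

Let $h=\sum_Sh^{=S}$ be the orthogonal (Efron-Stein) decomposition in $\omega$. For fixed $E$, the estimate $f^-_E$ does not depend on the states of the symbols in $E$. Cauchy-Schwarz therefore gives
$$\mathbb E_\omega\|h^{=S}\|^2\le\lambda^{|S|}\,\mathbb E_E\mathbb E_\omega\|(f_E^-)^{=S}\|^2 .$$
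Thus the part $h^{>L}$ with $|S|>L$ has mean squared norm at most $\lambda^L$.

Put $w_k(\omega)=\|\partial_kT_\lambda h^{\le L}\|^2$, so that $\sum_k\mathbb Ew_k\le\Lambda$. The maps $x\mapsto\xi x$ preserve the binary image, fix the symbol at $0$, and permute the other symbols transitively. Hence $\mathbb Ew_k\le\Lambda/(N-1)$.

Hypercontractivity on finite product spaces [15, Ch. 10] gives $\mathbb Ew_k^2\le A^L(\mathbb Ew_k)^2$, with $A$ depending only on $a$ and $b$. (The Hilbert-valued form follows from the scalar form by Minkowski's inequality.) Consequently,
$$\mathbb E_\omega\max_k\|\partial_kg\|^2\le2\Lambda\lambda^L+2\Lambda\sqrt{A^L/(N-1)}.$$
Let $N\to\infty$ and then $L\to\infty$. ∎

**Theorem 4.** *If $0<R<C(\beta_1)$, then on the Gaussian channel of amplitude $\beta_1$, the binary images of $RS(N,K)$ with $K\le RN$ satisfy $H(X\mid Y)=o(n)$. This holds uniformly in $K$ and in the common basis.*

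*Proof.* Deleting one symbol changes the entropy by at most $m$, so assume $N=q$. Let $\Phi(a,b,\beta)$ be the entropy of the codeword given all observations, divided by $n$. Differentiating symbol by symbol and using translation invariance gives
$$-\partial_a\Phi=\tfrac1mH(X_0\mid O),\qquad-\partial_b\Phi=\tfrac1mI(X_0;Y_0\mid O),$$
where $Y_0$ is a Gaussian observation of $X_0$.

For a bit of mean $t$, let $\mathsf h(t)$ be its entropy and $i_\beta(t)$ its mutual information across the channel. The chain rule gives
$$H(X_0\mid O)=\sum_j\mathbb E\,\mathsf h(f_j),\qquad I(X_0;Y_0\mid O)\ge\sum_j\mathbb E\,i_\beta(f_j).$$
Choose $\beta_0<\beta_1$ with $C_0=C(\beta_0)>R$. The continuous function $C(\beta)\mathsf h(t)-i_\beta(t)$ vanishes at $t=0,\pm1$. So for every $\eta>0$ there is $A_\eta$ such that, for $\beta\in[\beta_0,\beta_1]$,
$$(\partial_b-C_0\partial_a)\Phi\le\eta+\frac{A_\eta}{m}\sum_j\mathbb E[f_j^2(1-f_j^2)]. \tag{5}$$

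Take $\varepsilon>0$ so small that $b_1=1-3\varepsilon$ satisfies $C_0b_1>R$. Let
$$\Omega=\{(u+C_0(b_1-b),\,b,\,\beta):\ \varepsilon\le u\le2\varepsilon,\ 0<b\le b_1,\ \beta_0\le\beta\le\beta_1\}.$$
On $\Omega$ we have $a\ge\varepsilon$ and $a+b\le1-\varepsilon$, so Lemma 4 applies. Since $0\le M_j\le1$, a change of variables gives
$$\int_\Omega\big(M_j(\theta)-M_j(\lambda\theta)\big)\,d\theta\le\operatorname{vol}(\Omega\setminus\lambda\Omega).$$
Integrate (5) over $\Omega$. Let $m\to\infty$, then $\lambda\to1$, and then $\eta\to0$. We obtain
$$\limsup_m\int_{\beta_0}^{\beta_1}\!\!\int_\varepsilon^{2\varepsilon}\big[\Phi(u,b_1,\beta)-\Phi(u+C_0b_1,0,\beta)\big]\,du\,d\beta\le0.$$
The second term tends to zero, because $C_0b_1>R$ and any $K$ symbols determine the codeword.

Finally, degradation and $|\partial_a\Phi|\le1$ give
$$\Phi(0,1,\beta_1)\le\Phi(0,b_1,\beta)\le\Phi(u,b_1,\beta)+u.$$
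Hence $\limsup\Phi(0,1,\beta_1)\le2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## IV. Frame-Level Performance Analysis over the Gaussian Channel

The minimum distance of the binary image is only of order $n/\log n$, so Theorem 4 does not by itself bound the FER. Support weights were used to pass from bits to frames on erasure channels in [16]. Here we use (1) to count the codewords of low weight.

In this section, entropies are in nats and codewords are $0/1$ vectors. Consider any sequence of binary linear codes with $n\to\infty$ that satisfy (1) with a fixed $A$. Let $B(w)$ be the logarithm of the number of codewords of weight at most $w$.

**Lemma 5.** *Let $w=\delta n$ with $\delta\le1$. Let $c^1,\dots,c^k$ be codewords of weight at most $w$ that are independent and identically distributed given a random variable $U$. Their sum $e$ satisfies*
$$H(e\mid U)\ge kH(c^1\mid U)-A_k\delta^{1/5}w,$$
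*where $A_k$ depends only on $A$ and $k$.*

*Proof.* Condition on $U$. Put $p_j=\Pr(c^1_j=1)$ and $\rho=\delta^{2/5}$. Call $j$ heavy if $p_j>\rho$. There are at most $w/\rho$ heavy positions.

Let $T$ be the set of non-heavy positions at which at least two of the words are nonzero. Then $\Pr(j\in T)\le k^2p_j^2$. The binary entropy of $x$ is $O(x^{3/4})$, so $H(T)=O_k(\sqrt\rho\,w)$.

Given $e$ and $T$, all the words are supported in a known set, namely the union of $T$, the support of $e$ and the heavy positions. This set has size at most $(k+1)w/\rho$. By (1),
$$H(c^1,\dots,c^k\mid e)=O_{A,k}\big(\sqrt\rho\,w+\delta\rho^{-2}w\big)=O_{A,k}(\delta^{1/5}w).$$
The claim follows. ∎

**Lemma 6.** *Suppose in addition that $H(X\mid Y)=o(n)$ at amplitude $\beta_1$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all large $n$,*
$$B(w)\le(\beta_1^2/2+\varepsilon)w\qquad(0\le w\le\delta_0n).$$

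*Proof.* Write $s=\beta_1^2$ and $\varphi_n(\delta)=B(\delta n)/(\delta n)$. Lemma 5 with $k=2$ and uniformly chosen words gives
$$\varphi_n(\delta)\le\varphi_n(2\delta)+A_2\delta^{1/5}.$$
Thus $\varphi_n(\delta)\le\varphi_n(\delta')+O(\delta'^{1/5})$ whenever $\delta'=2^i\delta\le1$. In particular, $\varphi_n$ is uniformly bounded. Define
$$\sigma=\limsup_{\delta\to0}\ \limsup_n\varphi_n(\delta)<\infty .$$
For every $\varepsilon>0$ there is $\delta_0>0$ such that, for large $n$,
$$B(w)\le(\sigma+\varepsilon)w\qquad(0\le w\le\delta_0n). \tag{6}$$
Indeed, doubling reduces this to $w/n\in(\delta_0/2,\delta_0]$. On that interval, monotonicity of $B$ reduces it to a finite grid.

It remains to prove that $\sigma\le s/2$. Suppose that $\sigma>s/2$. Take $\varepsilon$ small and $r=\lceil1/\varepsilon\rceil$. Choose $\delta\le2^{-r}\delta_0$ such that $A_k\delta^{1/5}\le\varepsilon$ for all $k\le2^r$, and such that $\varphi_n(\delta)\ge\sigma-\varepsilon$ for infinitely many $n$. We restrict to those $n$.

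Put $w=\delta n$. Let $c$ be uniform on the codewords of weight at most $w$, and let $U=\beta_1c+Z$. Let $D$ be the relative entropy of the law of $U$ with respect to the standard Gaussian. Since $I(c;U)=s\,\mathbb E|c|/2-D$,
$$H(c\mid U)\ge(\sigma-\varepsilon-s/2)w+D. \tag{7}$$

We first show that $D$ is small. Let $e$ be the sum of $k$ independent samples from the posterior of $c$ given $U$. With $p_j=\Pr(c_j=1\mid U)$, we have $\mathbb E[e_j\mid U]=\psi(p_j)$, where $\psi(p)=(1-(1-2p)^k)/2$. Also $\partial p_j/\partial U_j=\beta_1p_j(1-p_j)$. Gaussian integration by parts yields
$$\mathbb E[U_je_j]=\beta_1\mathbb Ee_j-\beta_1\mathbb E\big[(1-p_j)(\psi(p_j)-p_j\psi'(p_j))\big].$$
We have $\psi(0)=0$, $|\psi''|\le2k^2$ and $p(1-p)|\psi'(p)|\le1$. Hence the last bracket is at most $2\min(1,k^2p_j^2)$.

Moreover, $\sum_{k=2,4,8,\dots}\min(1/k,kp^2)\le4p$ and $\sum_jp_j\le w$. So some $k\in\{2,4,\dots,2^r\}$ satisfies
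$$\mathbb E\langle U,e\rangle\ge\beta_1(\mathbb E|e|-8\varepsilon kw).$$
The quantity $I(e;U)+D$ is the mean relative entropy of $U$ given $e$ with respect to the standard Gaussian. The variational formula for relative entropy gives
$$I(e;U)+D\ge\mathbb E\big[\beta_1\langle U,e\rangle-s|e|/2\big]\ge s\,\mathbb E|e|/2-8s\varepsilon kw. \tag{8}$$

On the other hand, (6) gives $H(e)\le\ln(n+1)+(\sigma+\varepsilon)\mathbb E|e|$. Write $H(e)=H(e\mid U)+I(e;U)$ and apply Lemma 5, (7) and (8). Using $\mathbb E|e|\le kw$ and $\sigma>s/2$, we get
$$(k-1)D\le(3+8s)\varepsilon kw+\ln(n+1).$$
Thus $D=O_s(\varepsilon w)$ for large $n$.

We now bound the channel's conditional entropy from below. By symmetry,
$$H(X\mid Y)=\mathbb E\ln\sum_{c'}\exp\big(2\beta_1\langle Z,c'\rangle-2s|c'|\big), \tag{9}$$
where $c'$ runs over the code. Let $\Psi(Z)$ be this logarithm with the sum restricted to $|c'|\le w$. It is $2\sqrt{sw}$-Lipschitz, and the Gibbs variational principle gives
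$$\mathbb E\Psi(U)\ge H(c\mid U)+\mathbb E\big[2\beta_1\langle U,c\rangle-2s|c|\big]=H(c\mid U).$$
By Talagrand's transport inequality [17], $U$ can be coupled to a standard Gaussian vector with mean squared distance at most $2D$. Therefore
$$H(X\mid Y)\ge H(c\mid U)-2\sqrt{2swD}\ge\big(\sigma-s/2-O_s(\sqrt\varepsilon)\big)\delta n .$$
For small $\varepsilon$, this contradicts $H(X\mid Y)=o(n)$. ∎

**Theorem 5.** *Let $0<R<C(\beta)$. There are $\gamma>0$ and $m_0$, depending only on $R$ and $\beta$, with the following property. Take $m\ge m_0$, $N\in\{2^m-1,2^m\}$, $1\le K\le RN$, and any basis of $GF(2^m)$, used at all positions. On the Gaussian channel of amplitude $\beta$, ML decoding of the binary image of $RS(N,K)$ satisfies*
$$Q(\beta\sqrt N)\le\mathrm{FER}\le e^{-\gamma N},$$
*where $Q$ is the Gaussian tail function.*

*Proof.* A constant polynomial equal to a basis element has binary weight $N$. This gives the lower bound.

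For each $m$, choose $N$, $K$ and the basis to minimize $-(\ln\mathrm{FER})/N$. It suffices to treat this sequence. Fix $\beta_1<\beta$ with $C(\beta_1)>R$. By Theorems 2 and 4, Lemma 6 applies. Use it with $\varepsilon=(\beta^2-\beta_1^2)/4$.

A codeword of weight $w$ is at least as likely as the transmitted zero word with probability $Q(\beta\sqrt w)\le e^{-\beta^2w/2}$. Nonzero weights exceed $(1-R)N$. So the words of weight at most $\delta_0n$ contribute at most
$$\sum_{w>(1-R)N}e^{-\varepsilon w}=e^{-\Omega(N)}.$$

For the remaining words, put $\Theta(Z)=\max_c(\langle Z,c\rangle-\beta_1|c|)$. By (9), $2\beta_1\mathbb E\Theta$ is at most the conditional entropy at amplitude $\beta_1$, which is $o(n)$. After changing the sign of the noise, an error toward $c$ requires $\langle Z,c\rangle\ge\beta|c|$. If $|c|>\delta_0n$, this forces $\Theta\ge(\beta-\beta_1)\delta_0n$. Since $\Theta$ is $\sqrt n$-Lipschitz, Gaussian concentration bounds this probability by $e^{-\Omega(n)}$. ∎

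## V. Performance Analysis over Fading Channels

Suppose now that each bit has its own amplitude, drawn independently from the law of a finite random variable $\Gamma\ge0$ and known to the receiver. Rayleigh fading is an example. The capacity is $\mathbb EC(\Gamma)$.

**Lemma 7.** *For each input mean $t$, $i_\beta(t)$ is a convex function of $C(\beta)$.*

*Proof.* The cases $t=\pm1$ are trivial. Otherwise write $t=\tanh\xi$ and $s=\beta^2$. The minimum mean squared error of the input is $e^{-s/2}\,\mathbb E\operatorname{sech}(\xi+\beta Z)/\cosh\xi$. By the I-MMSE identity [18],
$$\frac{di_\beta(t)}{dC(\beta)}=\frac{\mathbb E\operatorname{sech}(\xi+\beta Z)}{\cosh\xi\ \mathbb E\operatorname{sech}(\beta Z)} .$$
We have $\operatorname{sech}x=\mathbb Ee^{-x^2/(2T)}$, where $1/T$ is the exit time of Brownian motion from $(-1,1)$. So the ratio of the two expectations is the mean of $e^{-\xi^2/(2(T+s))}$ under the law of $T$ reweighted by $(1+s/T)^{-1/2}$.

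The integrand is nondecreasing in both $T$ and $s$. The reweighted law increases with $s$ in likelihood ratio order. Hence the derivative is nondecreasing. ∎

**Corollary 1.** *For $0<R<\mathbb EC(\Gamma)$, the codes of Theorem 5 have $\mathrm{FER}\le e^{-\Omega(N)}$ on this fading channel under ML decoding.*

*Proof.* Choose $\beta$ with $C(\beta)=\mathbb EC(\Gamma)$. Lemma 7 and Jensen's inequality give $\mathbb E\,i_\Gamma(t)\ge i_\beta(t)$ for every $t$. That is, the fading channel is more capable in the sense of [19].

Replace the Gaussian channel by the fading channel one bit at a time, conditioning on the other outputs. No replacement increases $H(X\mid Y)$. On the Gaussian channel this entropy is $e^{-\Omega(N)}$, by Theorem 5 and Fano's inequality. The ML error probability is at most the conditional entropy in nats. ∎

## VI. Conclusion

Under ML decoding, the binary images of full-length narrow-sense RS codes achieve capacity on the binary-input Gaussian channel, and on memoryless fading channels with known fading, for every common choice of basis. On these channels, the asymptotic gap between soft-decision RS decoders and capacity is therefore due to the decoders and not to the code.

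For the BSC we fall short of capacity, since we have no discrete substitute for Lemma 1. With crossover probability $p$, Theorem 1 and [9, Theorem 2] give reliable ML decoding at rates below $1-2\sqrt{p(1-p)}$.
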